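# Exact bounds for absolute moments of order statistics of independent, not necessarily identically distributed variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the order statistics $X_{i:n}$ of independent real random variables, with possibly different distributions, under the sole condition $\mathbf E|X_j|^\delta\le\mu$. For $k\ge\delta>0$ and $k/\delta\le i\le n-k/\delta+1$ we find the least upper bound of $\mathbf E|X_{i:n}|^k$. It coincides with the bound for identically distributed variables. This coincidence fails when $k<\delta$ and $n\ge2$. For all $k,\delta>0$ and the same range of $i$, we also extend Gribkova's inequality to such variables and determine the best constant in it that depends on $k/\delta$ alone.

**MSC:** 62G30, 60E15.

Throughout, $X_1,\dots,X_n$ are independent real random variables, whose distributions may differ, and $X_{i:n}$ is the $i$-th smallest of them. We fix positive numbers $k,\delta,\mu$ and assume that
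$$\mathbf E|X_j|^\delta\le\mu,\qquad j=1,\dots,n. \tag{1}$$
We write $\rho=k/\delta$, $g(u)=u(1-u)$ and
$$H_{n,r}(p)=\sum_{v=r}^n\binom nv p^v(1-p)^{n-v},\qquad A_{n,r}(\rho)=\sup_{0<p\le1}p^{-\rho}H_{n,r}(p).$$

**Theorem 1.** *Let $r=\min(i,n-i+1)$ and $1\le\rho\le r$. Then*
$$\mathbf E|X_{i:n}|^k\le A_{n,r}(\rho)\,\mu^\rho. \tag{2}$$
*For nonnegative $X_j$ the same statement holds with $r=n-i+1$. In both cases the constant is the least possible for each $n$, $i$ and $\rho$.*

*If $1<\rho<r<n$, the bound is attained, and equality forces the variables $|X_j|^\delta$ to have a common distribution with two atoms, $0$ and $\mu/p$, where $p$ maximizes $p^{-\rho}H_{n,r}(p)$.*

**Theorem 2.** *Let $\rho>0$ and $m=\lceil\rho\rceil$. If $\rho\le i\le n-\rho+1$, then*
$$\mathbf E|X_{i:n}|^k\le C_*(\rho)\left\{\frac{\mu}{g\big(i/(n+1)\big)}\right\}^{\rho}, \tag{3}$$
*where*
$$C_*(\rho)=\max\Big\{1,\ \sup_{0<x\le1}x^{-\rho}e^{-mx}\sum_{v\ge m}\frac{(mx)^v}{v!}\Big\}.$$
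*No smaller constant depending only on $\rho$ is possible, even for identically distributed variables and large $n$. One has $C_*(\rho)\le m^m/m!$, with equality if $\rho$ is an integer or $\rho\le1$.*

**Consequence.** *Suppose that only $n-n_0$ specified variables are assumed to be independent and to satisfy (1), the other $n_0$ being arbitrary. If $r=\min(i,n-i+1)$ and $1\le\rho\le r-n_0$, then*
$$\mathbf E|X_{i:n}|^k\le A_{n-n_0,\,r-n_0}(\rho)\,\mu^\rho,$$
*and the constant is the least possible.*

Inequality (3) is due to Gribkova (1995), who stated it for identically distributed variables and $n\ge2\rho+1$, with the constant $2\sqrt\rho\,e^{\rho+7/6}$. By Stirling's formula, that constant exceeds $5\rho\,C_*(\rho)$ for all $\rho\ge1$. At $\rho=2$ it is about $67$, whereas $C_*(2)=2$. For very small $\rho$ it falls below $1$ and needs correcting, which Theorem 2 does. Conditions for the finiteness of these moments go back to Sen (1959, 1970).

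The closest work is Papadatos (2021). It gives the exact bounds for identically distributed nonnegative variables, and the constant $A_{n,r}(\rho)$ comes from there (for $\rho=1$, from Papadatos, 1997). For different distributions it gives exact bounds, with arbitrary prescribed means, in the two boundary cases $\rho=r$ and $r=n$. What is new in Theorem 1 is that, under (1), different distributions gain nothing anywhere in the range $1\le\rho\le r$. For example,
$$\mathbf E|X_{2:3}|\le\tfrac98\max_j\mathbf E|X_j|$$
for any three independent variables. Averaging the distributions does not prove this: the constants $1,1,0$ show that the maximum cannot be replaced by the mean. For $\rho<1$ different distributions do gain, as the Remark at the end shows, and there we do not find the exact bound for fixed $n$ and $i$.

The reduction to two-point laws used below is standard. It appears, for instance, in the problem of Samuels (1966) on sums, recently solved by Ling (2026). Varying success probabilities in pairs is an idea of Hoeffding (1956). The effect on the expected maximum of replacing one variable by a copy of another was studied by Tokarev and Borovkov (2009).

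**Proof of Theorem 1.** Put $Y_j=|X_j|^\delta/\mu$ and let $Z$ be the $r$-th largest of the $Y_j$. The number of $j$ with $|X_j|\ge|X_{i:n}|$ is at least $n-i+1$ if $X_{i:n}\ge0$, and at least $i$ otherwise. Hence
$$|X_{i:n}|^k\le\mu^\rho Z^\rho. \tag{4}$$
Equality holds in (4) if all $X_j\ge0$ and $r=n-i+1$, or if all $X_j\le0$ and $r=i$. When each $Y_j$ equals $1/p$ with probability $p$ and $0$ otherwise, $\mathbf EZ^\rho=p^{-\rho}H_{n,r}(p)$. So the constant in (2) cannot be reduced, and we have to prove that
$$V:=\mathbf EZ^\rho\le A_{n,r}(\rho),\qquad 1\le\rho\le r\le n. \tag{5}$$

If $r=1$, then $\rho=1$ and $V\le n=A_{n,1}(1)$. If $r\ge2$, the function $p^{-\rho}H_{n,r}(p)$ extends continuously to $(p,\rho)\in[0,1]\times[1,3/2]$. Thus $A_{n,r}(\rho)\to A_{n,r}(1)$ as $\rho\downarrow1$, and the case $\rho=1$ follows from the case $\rho>1$ by Lyapunov's inequality. From now on $1<\rho\le r$.

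Adding nonnegative constants, we may suppose that $\mathbf EY_j=1$. Every law on $[0,\infty)$ with mean $1$ is a mixture of laws on $[0,\infty)$ with mean $1$ and at most two atoms (Kallenberg, 2002, Chapter 14). By independence, it suffices to prove (5) for such laws. Those supported in $[0,L]$, $L>1$, form a weakly compact set $\mathcal T_L$, and $V$ is continuous on $\mathcal T_L^n$. Since $A_{n,r}(\rho)\ge1$, inequality (5) follows from the next assertion.

$(*)$ *If $V$ attains its maximum over $\mathcal T_L^n$ at the laws of $Y_1,\dots,Y_n$, and $V>1$, then these laws coincide and have an atom at $0$.*

Fix such a maximizer. A nonconstant $Y_j$ has atoms $a_j<1<b_j$, and
$$\pi_j:=\mathbf P(Y_j=b_j)=\frac{1-a_j}{b_j-a_j}.$$
For $Y_j\equiv1$ we put $a_j=0$ and $b_j=\pi_j=1$. The expression for $\pi_j$ is nonincreasing in both $a_j$ and $b_j$.

Let $p_j(t)=\mathbf P(Y_j>t)$ and $w(t)=\rho t^{\rho-1}$. Let $S(t)$ be the number of variables exceeding $t$, and let $S^j(t)$, $S^{jl}(t)$ be the same count with the indicated variables omitted. Then
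$$V=\int_0^\infty w(t)\,\mathbf P(S(t)\ge r)\,dt. \tag{6}$$
The probability in (6) is a symmetric function of $p_1(t),\dots,p_n(t)$, affine in each argument. Its first and mixed second partial derivatives are
$$D_j(t)=\mathbf P(S^j(t)=r-1),\qquad D_{jl}(t)=\mathbf P(S^{jl}(t)=r-2)-\mathbf P(S^{jl}(t)=r-1).$$
Since $V>1$, at least $r$ variables are nonconstant. Also, all $p_j(t)<1$ for $t\ge1$. Therefore, for some $\varepsilon>0$,
$$D_j(t)>0\qquad\text{for all } j \text{ and } 1\le t<1+\varepsilon. \tag{7}$$

Let $c(q)$ denote $D_{jl}$ regarded as a symmetric function of the vector $q$ of the remaining $n-2$ probabilities. We shall use the implication
$$c(q)>0,\quad 0<q'\le q\ \text{ coordinatewise}\quad\Longrightarrow\quad c(q')>0. \tag{8}$$
To verify it, lower a single coordinate from $u$ to $u'>0$. Let $\beta_v$ be the probability of $v$ successes in the other trials. Then
$$c(q)=(1-u)(\beta_{r-2}-\beta_{r-1})+u(\beta_{r-3}-\beta_{r-2}).$$
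If $\beta_{r-2}<\beta_{r-1}$, then $c(q)>0$ forces $\beta_{r-2}<\beta_{r-3}$. This contradicts Newton's inequality $\beta_{r-2}^2\ge\beta_{r-3}\beta_{r-1}$. So $c$, as an affine function of this coordinate, is nonnegative at $0$ and positive at $u$. It is therefore positive at $u'$, and (8) follows. By continuity, if $c(q)>0$ and $q$ has positive coordinates, then $c\ge0$ on the whole box $0\le q'\le q$.

*We first show that all $a_j$ vanish.* Suppose that $a=\max_h a_h>0$ and put $J=\{h:a_h=a\}$. Choose $j\in J$ with the smallest $\pi_j$, and write $b=b_j$, $\pi=\pi_j$, $d=b-a$. On $[a,1)$ we have $p_h(t)=\pi_h>0$ for every $h$.

With the other laws fixed, $V$ differs by a constant from $\mathbf E\varphi(Y_j)$, where $\varphi(y)=\int_0^y wD_j\,dt$. Put
$$\lambda=\frac{\varphi(b)-\varphi(a)}{d},$$
which is positive by (7). The law with mean $1$ and atoms $y\in[0,1)$ and $b$ gives $\varphi$ the expectation
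$$\varphi(b)-(b-1)\,\frac{\varphi(b)-\varphi(y)}{b-y}.$$
Maximality therefore yields $\varphi(y)-\varphi(a)\le\lambda(y-a)$ for $0\le y<1$. Letting $y\uparrow a$, we get $w(a)D_j(a-)\ge\lambda$. For $a<y<1$ we get $D_j(a)\int_a^y w\,dt\le\lambda(y-a)$. As $w$ is strictly increasing and $\lambda>0$, this gives $w(a)D_j(a)<\lambda$. Hence $D_j(a-)>D_j(a)$.

In passing from $a-$ to $a$, the arguments of $D_j$ with indices $l\in J\setminus\{j\}$ drop from $1$ to $\pi_l$, and no others change. Lower them one at a time. At some step, say the one with index $l$, the value of $D_j$ strictly decreases. So $c$ is positive at a vector dominating $(\pi_h)_{h\ne j,l}$, and (8) gives
$$D_{jl}(t)>0\ \text{ for } a\le t<1,\qquad D_{jl}(t)\ge0\ \text{ for } t\ge1. \tag{9}$$

Let $V'$ be the value of (6) when $Y_l$ is given the law of $Y_j$, and $V''$ the value when $Y_j$ is given the law of $Y_l$. Then
$$0\ge V'+V''-2V=\int_0^\infty w\,D_{jl}\,(p_j-p_l)^2\,dt. \tag{10}$$
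Since $p_j=p_l=1$ on $[0,a)$, relations (9) and (10) force $\pi_l=\pi$. Thus $Y_l$ and $Y_j$ have the same law.

Now take any $h\ne j,l$ with $\pi_h\ge\pi$. Up to order, the vector defining $D_{jh}(a)$ is obtained from the one defining $D_{jl}(a)$ by lowering the entry $\pi_h$ to $\pi_l=\pi$. By (8), $D_{jh}(a)>0$. We use this in two ways.

First, it applies to every $h\in J\setminus\{j,l\}$. So (9) and (10) hold with $h$ in place of $l$, and all the variables indexed by $J$ have the same law.

Second, it applies to every $h$ with $b_h<b$, because $a_h\le a$. For these $h$, by (8), $D_j$ is nondecreasing in $p_h$ on the whole box $0\le p\le(\pi_1,\dots,\pi_n)$. Only these $p_h(t)$ change on $[a,b)$, and they decrease. Hence $D_j(t)\le D_j(a)$ on $[a,b)$.

Put $z=(\rho-1)d/a$. Since $w(t)\le w(a)e^{(\rho-1)(t-a)/a}$, we obtain
$$\lambda=\frac1d\int_a^b wD_j\,dt\le w(a)D_j(a)\,\frac{e^z-1}{z}.$$
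As $z/(e^z-1)+z/2=(z/2)\coth(z/2)\ge1$, it follows that
$$w(a)D_j(a)\ge\lambda\,(1-z/2). \tag{11}$$

We now move the lower atoms of all the variables indexed by $J$ together. For $y$ near $a$, give each of them the atoms $y$ and $b$, the latter with probability $u(y)=(1-y)/(b-y)$. Let $\eta(u,t)$ be the probability in (6) with $p_h(t)$ replaced by $u$ for all $h\in J$. Then (6) becomes
$$W(y)=\int_0^y w(t)\eta(1,t)\,dt+\int_y^b w(t)\eta(u(y),t)\,dt+\int_b^\infty w(t)\eta(0,t)\,dt.$$
No other variable has an atom near $a$. So $\eta(u,t)$ does not depend on $t$ there, and $W$ is smooth near $a$. For $a\le t<b$,
$$\eta_u(\pi,t)=|J|\,D_j(t),\qquad \eta_{uu}(\pi,t)=|J|(|J|-1)\,D_{jl}(t).$$
Put $\theta=(1-\pi)/d$ and $Q=\eta(1,a)-\eta(\pi,a)$. Since $u'(a)=-\theta$ and $u''(a)=-2\theta/d$, we have
$$W'(a)=w(a)Q-\theta|J|\lambda d,$$
$$W''(a)=w'(a)Q+2\theta|J|\{w(a)D_j(a)-\lambda\}+\theta^2|J|(|J|-1)\int_a^b wD_{jl}\,dt.$$
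At a maximum $W'(a)=0$, whence $w'(a)Q=z\theta|J|\lambda$. The last term of $W''(a)$ is positive by (9). By (11),
$$W''(a)>2\theta|J|\{w(a)D_j(a)-\lambda(1-z/2)\}\ge0,$$
which is impossible at a maximum. So all $a_j=0$, and $\pi_j=1/b_j$.

*We next show that all $b_j$ coincide.* Suppose not, and let $b>b'\ge1$ be the two largest distinct values among them. Choose $j,l$ with $b_j=b$ and $b_l=b'$, and let $N$ be the number of indices $h$ with $b_h=b$. Put
$$\pi=1/b,\qquad \pi'=1/b',\qquad \sigma=b'/b,\qquad \nu=N\pi,\qquad s=r-1,$$
$$\Delta=b^\rho-(b')^\rho,\qquad \kappa=\frac{1-\sigma^\rho}{1-\sigma}>1,\qquad I_h=\int_0^{b'}wD_h\,dt.$$
Let $T$ be the number of variables that take the value $b$. It is binomial with parameters $N$ and $\pi$. Its probabilities $P_v=\mathbf P(T=v)$ satisfy
$$\frac{P_{v-1}}{P_v}=\frac v\nu\cdot\frac{N-\nu}{N-v+1},\qquad 1\le v\le N. \tag{12}$$

We use maximality twice. Giving $Y_l$ the law of $Y_j$ cannot increase $V$, so $\pi'I_l\ge\pi(I_l+\Delta P_s)$. That is,
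$$I_l\ge\frac{\sigma}{1-\sigma}\,\Delta P_s. \tag{13}$$
Next, give all $N$ variables with $b_h=b$ the law with mean $1$ and atoms $0$ and $1/u$, where $\pi\le u<\pi'$. The part of (6) over $t\ge b'$ becomes $(u^{-\rho}-(b')^\rho)H_{N,r}(u)$, and $\pi H'_{N,r}(\pi)=rP_r$. The right derivative of $V$ at $u=\pi$ is nonpositive. Multiplying it by $\pi$, we find
$$\nu I_j+\Delta\,rP_r\le\rho\,b^\rho\,\mathbf P(T\ge r). \tag{14}$$
If $N<r$, the right side of (14) vanishes. But then $b'>1$, as at least $r$ variables are nonconstant, and so $I_j>0$ by (7). Hence $N\ge r$.

For $t<b'$, the count $S^l(t)$ is the sum of $T$ and an independent nonnegative integer variable. Thus $D_l(t)\le\max_{v\le s}P_v$, and (13) gives
$$R:=\max_{0\le v\le s}\frac{P_v}{P_s}\ge\kappa\,\sigma^{1-\rho}>\sigma^{1-\rho}>1. \tag{15}$$
In particular $\nu<s$, since otherwise all the ratios (12) with $v\le s$ would be at most $1$. We shall contradict (15) by proving that
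$$R\le(s/\nu)^s\le\sigma^{1-\rho}. \tag{16}$$

For the first inequality, let $T'$ be binomial with parameters $s$ and $\nu/s$, and put $v_0=\lceil\nu\rceil$. For $v_0<v\le s$, the ratio (12) does not decrease when $N$ is replaced by $s$ with $\nu$ fixed. Therefore
$$\frac{P_v}{P_s}\le\frac{\mathbf P(T'=v)}{\mathbf P(T'=s)}=(s/\nu)^s\,\mathbf P(T'=v),\qquad v_0\le v\le s.$$
For $1\le v\le v_0$ the ratio (12) is at most $v/\nu$, which is less than $1$ unless $v=v_0$. So for $0\le v<v_0$,
$$\frac{P_v}{P_s}\le\frac{v_0}{\nu}\,\frac{P_{v_0}}{P_s}\le(s/\nu)^s\,\frac{v_0\mathbf P(T'=v_0)}{\mathbf ET'}\le(s/\nu)^s.$$
This proves the first inequality in (16).

For the second, let $t<b'$ and write $\beta_v=\mathbf P(S^{jl}(t)=v)$. Then
$$D_j(t)=\pi'\beta_{r-2}+(1-\pi')\beta_{r-1}\ge(1-\pi')\{\pi\beta_{r-2}+(1-\pi)\beta_{r-1}\}=(1-\pi')D_l(t).$$
Also $\nu P_s\ge rP_r$, by (12) and $\nu<s$. Since $(1-\pi')\sigma=\sigma-\pi$, inequality (13) now gives
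$$\nu I_j\ge\frac{\sigma-\pi}{1-\sigma}\,\Delta\,rP_r.$$
Substituting in (14) and dividing by $b^\rho$, we obtain
$$\kappa\,(1-\pi)\,rP_r\le\rho\,\mathbf P(T\ge r).$$
Summing $(v-\nu)P_v=(1-\pi)\{vP_v-(v+1)P_{v+1}\}$ over $v\ge r$ gives de Moivre's identity, from which
$$(1-\pi)\,rP_r=\sum_{v\ge r}(v-\nu)P_v\ge(r-\nu)\,\mathbf P(T\ge r).$$
We combine the last two displays and use $1=\kappa(1-\sigma)+\sigma^\rho$ and $\kappa\ge\rho\sigma^{\rho-1}$:
$$r-\nu\le\frac\rho\kappa=\rho(1-\sigma)+\frac{\rho\sigma^\rho}{\kappa}\le\rho(1-\sigma)+\sigma.$$
Equivalently, $s-\nu\le(\rho-1)(1-\sigma)$. The number $\gamma=(\rho-1)/s$ lies in $(0,1]$ because $\rho\le r$. Hence, by Bernoulli's inequality,
$$\nu/s\ge1-\gamma(1-\sigma)\ge\sigma^\gamma.$$
Raising to the power $-s$ gives the second inequality in (16). The contradiction with (15) establishes $(*)$, and with it (5) and (2).

Finally, let $1<\rho<r<n$. The function $p^{-\rho}H_{n,r}(p)$ tends to $0$ as $p\to0$, and at $p=1$ it has value $1$ and derivative $-\rho$. So its supremum exceeds $1$ and is attained inside $(0,1)$.

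Suppose that equality holds in (2). Then it holds in (5), also after the constants have been added. Almost every $n$-tuple of laws in the mixture therefore has $V=A_{n,r}(\rho)>1$, and so maximizes $V$ over any $\mathcal T_L^n$ containing it. By $(*)$, it consists of identical laws with an atom at $0$. The $n\ge2$ components are mixed independently, so all the mixing measures are concentrated at one such law. Its atom at $0$ shows that the added constants were zero. This completes the proof. $\square$

**Proof of Theorem 2.** Put $r=\min(i,n-i+1)$ and $u=r/(n+1)$. Then $r\ge m$ and $g(i/(n+1))=g(u)\le r/n$.

If $\rho\le1$, the inequality $Z\le r^{-1}\sum_jY_j$ and Jensen's inequality give $\mathbf EZ^\rho\le(n/r)^\rho$. With (4), this yields (3).

If $\rho>1$, then by Theorem 1 it suffices to show that
$$x^{-\rho}H_{n,r}(p)\le C_*(\rho),\qquad\text{where } x=p/g(u),\quad 0<p\le1. \tag{17}$$
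This is clear for $x\ge1$. Let $x<1$. Then $p<u$, and
$$-n\log(1-p)\le\frac{np}{1-p}\le\frac{np}{1-u}=nux\le rx.$$
Write $\Pi_t$ for a Poisson variable with mean $t$, and put $G_r(x)=\mathbf P(\Pi_{rx}\ge r)$. A Bernoulli variable with mean $p$ is stochastically dominated by $\Pi_{-\log(1-p)}$. Hence $H_{n,r}(p)\le G_r(x)$.

We claim that $G_{r+1}\le G_r$ on $[0,1]$ for every $r\ge1$. The ratio $G'_{r+1}(x)/G'_r(x)$ is a positive multiple of $xe^{-x}$, which increases on $(0,1]$. So $G_r-G_{r+1}$ takes its minimum over $[0,1]$ at an endpoint. It vanishes at $0$. At $1$ we have the known inequality (cf. Teicher, 1955)
$$G_{r+1}(1)=\mathbf P(\Pi_r\ge r+1)+\int_r^{r+1}\frac{e^{-t}t^r}{r!}\,dt\le\mathbf P(\Pi_r\ge r+1)+\mathbf P(\Pi_r=r)=G_r(1).$$
The claim follows. Thus $H_{n,r}(p)\le G_m(x)$, which proves (17).

For optimality, fix $r\ge m$ and $x>0$, and take $i=n-r+1$ and $p=rx/n$. Let each $X_j$ equal $(\mu/p)^{1/\delta}$ with probability $p$ and $0$ otherwise. By Poisson's theorem,
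$$\{g(i/(n+1))/\mu\}^\rho\,\mathbf E|X_{i:n}|^k\to x^{-\rho}G_r(x),\qquad n\to\infty.$$
Taking $r=m$ shows that any admissible constant is at least the supremum in the definition of $C_*(\rho)$. Taking $x>1$ and letting $r\to\infty$ and then $x\downarrow1$ shows that it is at least $1$.

Lastly, $G_m(x)\le(mx)^m/m!$, and the ratio of the two sides tends to $1$ as $x\to0$. This gives the final assertion of the theorem. $\square$

**Proof of the Consequence.** Inequality (4) holds pointwise, and $Z$ does not exceed the $(r-n_0)$-th largest of the $n-n_0$ specified $Y_j$. The bound therefore follows from (5). For optimality, give those $Y_j$ the two-point law described after (4), set the other $Y_j$ equal to $1/p$, and choose the common sign of the $X_j$ that gives equality in (4). $\square$

**Remark.** *If $0<\rho<1$ and $r<n$, with $r$ as in either case of Theorem 1, then identically distributed variables are not extremal.*

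By (4) and its equality cases, it is enough to consider $V=\mathbf EZ^\rho$. By Papadatos (2021, Theorem 3), the maximum of $V$ over identically distributed $Y_j\ge0$ with mean $1$ is attained at a bounded law whose quantile function, near $u=0$, is proportional to $\{u^{n-r}(1-u)^{r-1}\}^{1/(1-\rho)}$. So on some compact interval in $(0,\infty)$ its tail function $p(t)$ is smooth and satisfies $p'(t)<0$ and $(r-1)/(n-1)<p(t)<1$. On this interval
$$D_{12}(t)=\frac{H''_{n,r}(p(t))}{n(n-1)}<0.$$
Take a smooth $\psi\not\equiv0$ supported inside the interval, with $\int\psi\,dt=0$. For small $\varepsilon>0$, the functions $p\pm\varepsilon\psi$ are tail functions of laws with mean $1$. Assigning these laws to $Y_1$ and $Y_2$ changes (6) by $-\varepsilon^2\int wD_{12}\psi^2\,dt$, which is positive.
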